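\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\tilde{\nabla}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{JKO for Landau in the stiff regime:\\ large time steps can overestimate the drag on fast particles}
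\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JKO scheme in the Landau metric is conservative and dissipates entropy for every time step, and Huang and Wang have proposed it as a solver for strongly collisional plasmas. We show that this unconditional stability cannot be upgraded to accuracy that is uniform in the stiffness. For soft potentials $-4<\gamma<0$ in dimension $d\ge2$, we start from a Maxwellian with a tail of mass $R^{-\beta}$ at speeds of order $R$, where $2\le\beta<2+|\gamma|$. We measure time in units of the slowing-down time, let $R\to\infty$ and $\Delta t\to0$, and put $\ell=\Delta t\,R^{(2+|\gamma|-\beta)/2}$. If $\ell\to0$, the scheme with globally minimized steps reproduces the classical slowing-down law. If $\ell\to\infty$ and $R\Delta t\to\infty$, it follows this law at exactly $d/(d-1)$ times the correct speed, so the Coulomb drag is overestimated by one half. For $\beta\ge|\gamma|$ the condition on $R\Delta t$ is redundant and the threshold is sharp. For $\beta=2$ the resulting $L^1$ error is of order one. In contrast, entropy-dissipating solutions of the backward Euler scheme have the correct limit whenever $\Delta t\to0$. The error comes from shortcuts in the Landau metric, which break rotational symmetry even for radial data.
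\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Collisions between the charged particles of a spatially uniform plasma are described by the Landau equation
\begin{equation}\label{landau}
\partial_t f=C_\gamma\,\nabla\cdot\int_{\R^d}A(v-v_*)\,(f_*\nabla f-f\nabla_*f_*)\,\rd v_*\,,\qquad A(z)=|z|^{\gamma+2}\,\Pi(z)\,.
\end{equation}
Here $f=f(t,v)$ is a probability density on $\R^d$ with $d\ge2$, a star denotes evaluation at $v_*$, $\Pi(z)$ is the orthogonal projection onto $z^\perp$, and $C_\gamma>0$ is the collision strength. We consider soft potentials $-4<\gamma<0$, which include the Coulomb case $d=3$, $\gamma=-3$, and we write $\alpha=-\gamma$.

For soft potentials, a particle whose speed is $R$ times the thermal speed loses its energy over about $R^\alpha$ thermal collision times. To follow such particles one wants a time step much longer than the collision time, which calls for implicit methods \cite{LM,TCSM}. Carrillo, Delgadino, Desvillettes and Wu \cite{CDDW} introduced a metric $d_L$ in which \eqref{landau} is the gradient flow of $C_\gamma H$, where $H(f)=\int f\log f$. Huang and Wang \cite{HW} built a particle method on the associated Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO,AGS},
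\begin{equation}\label{jko}
f^{n+1}\in\argmin_f\Big[\frac{d_L^2(f,f^n)}{2\Delta t\,C_\gamma}+H(f)\Big]\,.
\end{equation}
This scheme conserves mass, momentum and energy and decreases $H$, however large $\Delta t\,C_\gamma$ is. It is therefore proposed in \cite{HW} for stiff problems and long simulations, and it is the collision solver of the asymptotic-preserving methods in \cite{HW2}.

In this paper, we ask how far this stability can be strengthened to accuracy. If $\Delta t$ resolves the slow evolution but not the collision time, does \eqref{jko} compute the slow evolution correctly? We answer this for a Maxwellian with a tail of mass $m=R^{-\beta}$ at speeds of order $R\to\infty$, where $2\le\beta<2+\alpha$. The energy of the tail is of order $\eps=mR^2$. We take $C_\gamma=R^\alpha$, so that the tail slows down in a time of order one, and we let $\Delta t\to0$. The classical law \cite{Tru} for the rescaled speed $r=|v|/R$ is
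\begin{equation}\label{drag}
\dot r=-\kappa\, r^{1-\alpha}
\end{equation}
with $\kappa=d-1$. The behavior of the JKO scheme turns out to depend on
\begin{equation}\label{ell}
\ell:=\Delta t\sqrt{\eps\, C_\gamma}\,,
\end{equation}
which is the order of the length of one step in the Landau metric. Theorem~\ref{thm:main} proves the following.
\begin{enumerate}
\item Entropy-dissipating solutions of \eqref{landau}, and of its backward Euler discretization, converge to \eqref{drag} with $\kappa=d-1$.
\item If $\ell\to0$, so does the JKO scheme.
\item If $\ell\to\infty$ and $R\Delta t\to\infty$, the JKO scheme converges to \eqref{drag} with $\kappa=d$.
\end{enumerate}
When $\beta\ge\alpha$, the condition $R\Delta t\to\infty$ follows from $\ell\to\infty$, so the threshold $\Delta t\sim(\eps C_\gamma)^{-1/2}$ is sharp. This covers all our data when $\gamma\ge-2$, and $3\le\beta<5$ in the Coulomb case. For every $\beta$ in our range, Theorem~\ref{thm:first} shows that the first step already has the wrong drag on a narrow beam once $\ell\to\infty$. For $\beta=2$, the bulk in case 3 is heated at the wrong rate, and the $L^1$ error stays of order one.

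The mechanism can be seen from a formal calculation. Let a fast particle move in the direction $\omega=v/|v|$ through a centered bulk with covariance matrix $P$. Its radial mobility is
\[
\omega\cdot\Big(\int A(v-v_*)f_*\,\rd v_*\Big)\omega\approx|v|^{-\alpha}\,(\tr P-\omega\cdot P\omega)\,.
\]
The last factor is $(d-1)T$ for a Maxwellian of temperature $T$. It is $dT$ for a bulk of the same energy concentrated on a line orthogonal to $\omega$. The Landau equation does not visit such states, because their entropy $H$ is large. In \eqref{jko}, however, $H$ is evaluated only at the end of the inner curve joining $f^n$ to $f^{n+1}$. This curve can turn the tail into a hyperplane, fold the bulk onto the normal line, transfer energy with the larger mobility, and unfold the bulk again. Folding takes a length $O(1)$, and turning takes a length $O(\ell/(R\Delta t))$. In case 3 both are negligible compared with $\ell$. Our proof constructs this detour from a general iterate and shows that no curve does better to leading order.

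The closest earlier result is due to Deng, Gao and Wang \cite{DGW}, who build on work of Gao and Yip \cite{GY}. For linear Fokker--Planck equations with rapidly oscillating coefficients, they show that the JKO scheme at a fixed time step has in general the wrong homogenization limit, while backward Euler has the right one. The observation that a minimizing movement can inherit the limit of the distances, and miss the limit of the dynamics, is present there. In our problem there is no oscillating coefficient: the scheme changes the mobility by deforming the solution itself. We also treat the joint limit and locate the critical time step. Critical time scales for minimizing movements along families of energies are studied in \cite{Bra}. Our passage to the limit follows the energy--dissipation method of Sandier and Serfaty \cite{SS}. Data of the same form as ours were used by Junn\'e, Winter and Yolda\c{s} \cite{JWY} to show that the Coulomb entropy dissipation can increase. Our results do not conflict with \cite{HW2}, which concerns the Euler limit, where relaxation rates play no role.

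Section~\ref{sec:form} defines the schemes and states the results. Section~\ref{sec:comp} constructs the competitors for one JKO step. Section~\ref{sec:conv} proves the theorems, and Section~\ref{sec:concl} discusses their scope. Two lemmas, on the entropy and on the mobility, are proved in Appendix~\ref{app}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Variational formulation and the stiff limit}\label{sec:form}
We identify densities with measures, set $H=+\infty$ on measures without a density, and write $\rightharpoonup$ for narrow convergence. The centered Maxwellian of temperature $T$ is $M_T=(2\pi T)^{-d/2}e^{-|v|^2/2T}$. We also write $z=v-v_*$ and $a\wedge b=a\otimes b-b\otimes a$.

\subsection{The Landau metric}
Let
\[
\tn\varphi=|z|^{1-\alpha/2}\,\Pi(z)(\nabla\varphi-\nabla_*\varphi_*)\,,\qquad
\langle V,W\rangle_f=\frac12\iint V\cdot W\,ff_*\,,\qquad \|V\|_f^2=\langle V,V\rangle_f\,,
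\]
with $\tn\varphi=0$ on $\{z=0\}$.

\begin{definition}
An \emph{admissible curve} is a narrowly continuous family of probability measures $f_t$ with constant momentum and constant finite energy, together with a Borel field $V_t(v,v_*)$, such that $\|V_t\|_{f_t}$ is square integrable on bounded time intervals and
\begin{equation}\label{ce}
\int\varphi\,(f_{t_2}-f_{t_1})=\int_{t_1}^{t_2}\langle\tn\varphi,V_t\rangle_{f_t}\,\rd t\qquad\text{for all }\varphi\in C_c^\infty(\R^d),\ t_1<t_2\,.
\end{equation}
The squared Landau distance $d_L^2(f_0,f_1)$ is the infimum of $\int_0^1\|V_t\|_{f_t}^2\rd t$ over admissible curves from $f_0$ to $f_1$.
\end{definition}
This is the metric of \cite[Section~3]{CDDW}, with the conservation laws written into the definition. If $\varphi\in C^{1,1}$ has compact support, then $|\tn\varphi|\le C(1+|z|)$. By mollification and conservation, \eqref{ce} therefore holds for every $\varphi\in C^{1,1}$ that equals $a+b|v|^2$ outside a compact set.

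We shall produce admissible curves from flow maps. A \emph{generator} is a smooth, compactly supported field of skew-symmetric matrices with $\Omega(v,v_*)=\Omega(v_*,v)$. We set
\begin{equation}\label{gen}
u_\Omega[f](v)=\int\Omega(v,v_*)\,z\,f_*\,,\qquad V_\Omega=|z|^{\alpha/2-1}\,\Omega z\,.
\end{equation}
Since $\Omega z\perp z$, we have $\langle\tn\varphi,V_\Omega\rangle_f=\int\nabla\varphi\cdot u_\Omega[f]\,f$. Hence the flow
\begin{equation}\label{flow}
\partial_\tau\Phi_\tau=u_\Omega[f_\tau]\circ\Phi_\tau\,,\qquad\Phi_0=\id\,,\qquad f_\tau=\Phi_\tau\#f\,,
\end{equation}
defines an admissible curve with field $V_\Omega$. Along it,
\begin{equation}\label{logdet}
H(f)-H(f_\tau)=\int\log\det\nabla\Phi_\tau\,f=\int_0^\tau\!\!\int\nabla\cdot u_\Omega[f_{\tau'}]\,f_{\tau'}\,\rd\tau'\,.
\end{equation}
We also allow $\Omega$ to depend on the current measure, in the form $\int\Omega'(v,v_*,w)f_\tau(\rd w)$ with $\Omega'$ smooth and compactly supported. In both cases \eqref{flow} is a globally Lipschitz differential equation for $\Phi_\tau-\id$ in the supremum norm. It has a unique solution, which consists of smooth diffeomorphisms.

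\subsection{Time discretizations}
Let $t^n=n\Delta t$. We allow a tolerance in the minimization, so that nothing depends on the existence or the choice of a minimizer.

\begin{problem}[dynamic JKO scheme]\label{prob}
Given $f^n$, choose an admissible curve $(f_\tau,V_\tau)_{\tau\in[0,1]}$ starting from $f^n$, called the \emph{inner curve}, for which
\[
\frac1{2\Delta t\,C_\gamma}\int_0^1\|V_\tau\|_{f_\tau}^2\,\rd\tau+H(f_1)
\]
is within a prescribed tolerance of its infimum. Set $f^{n+1}=f_1$.
\end{problem}

For the other two evolutions, $\tn\log f$ denotes the field in $L^2(f\otimes f)$ that is orthogonal to $z$, odd under the exchange of $v$ and $v_*$, and satisfies
\begin{equation}\label{ibp}
\langle\tn\log f,V_\Omega\rangle_f=-\int\nabla\cdot u_\Omega[f]\,f\qquad\text{for all generators }\Omega\,.
\end{equation}
For smooth positive $f$, this identity is an integration by parts. We put $D(f)=\|\tn\log f\|_f^2$, and $D(f)=\infty$ if there is no such field.

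\begin{definition}\label{def:sol}
A \emph{solution of the Landau equation} is an admissible curve with $V_t=-C_\gamma\tn\log f_t$ for a.e.\ $t$, such that $H(f_t)+C_\gamma\int_0^tD(f_{t'})\,\rd t'\le H(f_0)$ for all $t$. A \emph{backward Euler solution} is a sequence of probability densities with constant momentum and energy such that, for all $\varphi\in C_c^\infty(\R^d)$,
\begin{gather*}
\int\varphi\,(f^{n+1}-f^n)=-\Delta t\,C_\gamma\langle\tn\varphi,\tn\log f^{n+1}\rangle_{f^{n+1}}\,,\\
H(f^{n+1})+\Delta t\,C_\gamma D(f^{n+1})\le H(f^n)\,.
\end{gather*}
\end{definition}
The first notion is that of an H-solution \cite{Vil} satisfying the entropy inequality. For $d=3$, $\gamma\ge-3$ and the data below, a global smooth solution exists by \cite{GS}. The discrete entropy inequality is the one obtained by testing the backward Euler step with $\log f^{n+1}$. We do not discuss the existence of backward Euler solutions.

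\subsection{Slowing down of a fast tail}
Let $R\to\infty$ along a sequence. We make the following assumptions throughout.
\begin{itemize}
\item[(A.1)] $d\ge2$, $\alpha=-\gamma\in(0,4)$, and $C_\gamma=R^\alpha$.
\item[(A.2)] For a fixed probability density $g\in C_c^\infty(\R^d\setminus\{0\})$ and a fixed $\beta\in[2,2+\alpha)$,
\[
f^0(v)=(1-m)M_1(v)+mR^{-d}g(v/R)\,,\qquad m=R^{-\beta}\,,\qquad\eps=mR^2\,.
\]
\item[(A.3)] $\Delta t\to0$, and the tolerance in Problem~\ref{prob} is $\sigma_R\,\eps\Delta t$ with $0\le\sigma_R\to0$.
\end{itemize}
The choice of $C_\gamma$ only fixes the unit of time. The entropy decrease in one step is of order $\eps\Delta t$, so (A.3) asks that the relative optimization error tend to zero.

For a probability measure $f$, let $\hat\mu[f]$ be the image of $m^{-1}f$ under $v\mapsto x=v/R$, restricted to $\R^d\setminus\{0\}$. Let $\mu[f]$ be the image of $\hat\mu[f]$ under $x\mapsto r=|x|$. Then $\mu[f^0]$ converges vaguely on $(0,\infty)$ to the law $\mu_0$ of $|x|$ under $g$. For a measure $\mu$ on $(0,\infty)$, define
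\[
E(\mu)=\frac12\int r^2\rd\mu\,,\qquad J(\mu)=\int r^{2-\alpha}\rd\mu\,,\qquad
T(\mu)=\begin{cases}1+\frac2d\big(E(\mu_0)-E(\mu)\big),&\beta=2,\\ 1,&\beta>2.\end{cases}
\]
Thus $T(\mu)$ is the temperature of the bulk after it has absorbed the energy lost by the tail. The flow of \eqref{drag} with $\kappa=1$ is $X_t(r)=(r^\alpha-\alpha t)_+^{1/\alpha}$. Let $\mu^*_t$ be the restriction of $X_t\#\mu_0$ to $(0,\infty)$.

\begin{definition}
The sequences $(f^n)_{n\ge0}$, indexed by $R$, \emph{slow down with coefficient $\kappa$} if, whenever $t^{n_R}\to t\in[0,\infty)$,
\[
\mu[f^{n_R}]\to\mu^*_{\kappa t}\ \text{ vaguely on }(0,\infty)\qquad\text{and}\qquad
\big\|f^{n_R}-M_{T(\mu^*_{\kappa t})}\big\|_{L^1}\to0\,.
\]
\end{definition}

We can now state the main result. Recall $\ell$ from \eqref{ell}.

\begin{theorem}\label{thm:main}
Assume (A.1)--(A.3), and start all evolutions from $f^0$.
\begin{enumerate}
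\item Solutions of the Landau equation, sampled at the times $t^n$, and backward Euler solutions slow down with coefficient $d-1$.
\item If $\ell\to0$, solutions of Problem~\ref{prob} slow down with coefficient $d-1$.
\item If $\ell\to\infty$ and $R\Delta t\to\infty$, solutions of Problem~\ref{prob} slow down with coefficient $d$.
\end{enumerate}
\end{theorem}
Since
\begin{equation}\label{ell2}
\ell^2=mR^\alpha\,(R\Delta t)^2\,,
\end{equation}
the second condition in part 3 follows from the first when $\beta\ge\alpha$. Comparing parts 1 and 3 gives a lower bound for the error.

\begin{corollary}
Assume (A.1)--(A.3) with $\beta=2$ and $R^{\min(1,\alpha/2)}\Delta t\to\infty$. Let $f^n$ solve Problem~\ref{prob} and let $f_t$ solve the Landau equation, both starting from $f^0$. If $t^{n}\to t$, then
\[
\|f^{n}-f_{t^n}\|_{L^1}\to\big\|M_{T(\mu^*_{dt})}-M_{T(\mu^*_{(d-1)t})}\big\|_{L^1}\,.
\]
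The limit is positive for every $t>0$ such that $\mu^*_{(d-1)t}\neq0$.
\end{corollary}
Positivity holds because $E(\mu_t^*)$ decreases strictly until $\mu^*_t$ vanishes. The data have bounded energy and converge to $M_1$ in every Sobolev space $W^{k,p}$. So no $L^1$ error bound that depends only on such quantities, and vanishes with $\Delta t$, can be uniform in $C_\gamma$.

The second result concerns the first step. Fix a smooth function $\Psi_0$ with $0\le\Psi_0\le r^2/2$ that vanishes near $0$ and equals $r^2/2$ on an open half-line containing $\supp\mu_0$. Set
\[
\kappa_R=\frac{1}{\Delta t\,J(\mu_0)}\int\Psi_0\,\rd\big(\mu[f^0]-\mu[f^1]\big)\,,\qquad
\lambda=\min_{|e|=1}\frac1{J(\mu_0)}\int|x|^{-\alpha}(x\cdot e)^2g(x)\,\rd x\,.
\]
Under \eqref{drag} the tail initially loses energy at the rate $\kappa J(\mu_0)$, so $\kappa_R$ is the drag coefficient observed in the first step.

\begin{theorem}\label{thm:first}
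Assume (A.1)--(A.3) and $\ell\to\infty$, and let $f^1$ be given by Problem~\ref{prob}.
\begin{enumerate}
\item We have $\limsup|\kappa_R-d|\le d\sqrt\lambda$. In particular, $\liminf\kappa_R>d-1$ if $g$ is supported in $\{|x\cdot e|<|x|/d\}$ for some unit vector $e$.
\item If also $R\Delta t\to\infty$, then $\kappa_R\to d$, and for large $R$ the inner curve of the first step contains a non-radial measure, even if $g$ is radial.
\end{enumerate}
\end{theorem}
For radial $g$, rotations of a minimizing inner curve are again minimizing. In the setting of part 2 and for large $R$, the first step therefore has a continuum of minimizing curves whenever it has one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lagrangian competitors for one step}\label{sec:comp}
This section bounds from below the decrease of the JKO objective in one step. Constants $C$ and $O(\cdot)$ are independent of $R$. They may depend on auxiliary functions and parameters, which are always fixed before $R\to\infty$.

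\subsection{Rescaled quantities}
Let $\cP_R$ be the set of probability measures with the momentum and energy of $f^0$. This momentum tends to zero, and this energy is bounded. We say that a sequence $f_R\in\cP_R$ \emph{has tail $\mu$} if
\[
\sup_R\int r^{2+\alpha}\,\rd\mu[f_R]<\infty\qquad\text{and}\qquad\mu[f_R]\to\mu\ \text{ vaguely on }(0,\infty)\,.
\]
Because $\beta<2+\alpha$, the data $f^0$ have tail $\mu_0$. Let $\nu[f]$ be the image of $|v|^2f$ under $v\mapsto|v|/R$, and let $\eps_0=\lim\eps\in\{0,1\}$. Terms multiplied by $\eps_0$ are omitted when $\eps_0=0$. If $f_R$ has tail $\mu$, then
\begin{equation}\label{nu}
\nu[f_R]\rightharpoonup d\,T(\mu)\,\delta_0+\eps_0\,r^2\mu\qquad\text{on }[0,\infty)\,.
\end{equation}
Indeed, the measures $\nu[f_R]=\eps r^2\mu[f_R]$ are tight by the moment bound, and their total mass tends to $d+2\eps_0E(\mu_0)$.

The rescaled entropy and its limit are
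\[
\cH_R(f)=\frac{H(f)-H(M_1)}{\eps}\,,\qquad
\cH(\mu)=\begin{cases}-\frac d2\log T(\mu),&\beta=2,\\ E(\mu)-E(\mu_0),&\beta>2.\end{cases}
\]
By convexity, $H(f^0)\le(1-m)H(M_1)+m(H(g)-d\log R)$. Hence $\cH_R(f^0)\le0$ for large $R$. The rescaled dissipations are
\[
G_R(f)=\frac2{\eps\Delta t}\,\sup_{f'}\Big[H(f)-H(f')-\frac{d_L^2(f,f')}{2\Delta t\,C_\gamma}\Big]\,,\qquad D_R(f)=\frac{C_\gamma}{\eps}D(f)\,.
\]
Both are nonnegative.

\subsection{Energy exchange between bulk and tail}
Fix a nonzero radial cutoff $\chi\in C_c^\infty(B_L)$ with $0\le\chi\le1$, where $B_L=\{|v|<L\}$. Fix also $\theta\in C_c^\infty([0,\infty))$, constant near $0$. For $f\in\cP_R$, set
\[
p(v)=\theta(|v|/R)\,v\,,\qquad\xi(v)=\chi(v)\int\chi(w)(v-w)f(\rd w)\,,
\]
and define the \emph{exchange generator}
\[
\Omega_\theta(v,v_*)=p(v)\wedge\xi(v_*)+p(v_*)\wedge\xi(v)\,.
\]
Introduce
\[
P=P[f]=\int\xi\otimes v\,f=\frac12\iint\chi\chi_*\,z\otimes z\,ff_*\,,\qquad N=\int p\otimes v\,f\,,\qquad\bar p=\int p\,f\,,
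\]
and write $P^\sharp=(\tr P)I_d-P$ and $N^\sharp=(\tr N)I_d-N$. We have $\int\xi f=0$. Since $\chi\le1$, we also have $\int\xi\otimes\xi\,f\le P$. Expanding \eqref{gen} gives
\begin{equation}\label{uex}
u_{\Omega_\theta}[f]=-P^\sharp p+N^\sharp\xi+(\bar p\wedge\xi)\,v\,.
\end{equation}
In particular $|u_{\Omega_\theta}[f]|\le C(1+|v|)$, uniformly in $R$ and $f\in\cP_R$.

Suppose that $\theta$ vanishes near $0$ and that $\mu[f](\supp\theta)=O(1)$. Then
\begin{equation}\label{sizes}
N=O(\eps)\,,\qquad\bar p=O(\eps/R)\,,\qquad\int|\nabla p|\,f=O(\eps/R^2)\,.
\end{equation}
For large $R$ the supports of $p$ and $\xi$ are disjoint. On their product,
\[
(p\wedge\xi_*)z=-\theta\,|v|^2\,\Pi(v)\xi_*+O(R)\,,\qquad |z|=|v|+O(1)\,.
\]
Using $|v|^2\int|\Pi(v)\xi_*|^2f_*\le v\cdot P^\sharp v$ and $\eps C_\gamma=mR^{2+\alpha}$, we obtain
\begin{equation}\label{cost}
\frac{\|V_{\Omega_\theta}\|_f^2}{\eps C_\gamma}\le\int\theta(|x|)^2\,|x|^\alpha\;x\cdot P^\sharp x\;\rd\hat\mu[f]+O(R^{-1})\,.
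\end{equation}

Finally, suppose that $f_R\rightharpoonup M_T$, and put $c=\int\chi M_T$ and $q=c\int\chi v_1^2M_T>0$. Then $\xi\to c\chi v$ in $C^1$. A Gaussian integration by parts gives
\begin{equation}\label{gauss}
P[f_R]\to qI_d\,,\qquad\int\nabla\xi\,f_R\to\frac qT\,I_d\,.
\end{equation}
Note that $q\to T$ as $\chi$ increases to $1$.

\begin{proposition}\label{prop:slope}
Let $f_R$ have tail $\mu$, with $\limsup\cH_R(f_R)\le0$, and put $T=T(\mu)$. Let $\Gamma_R$ denote either $G_R$ or $D_R$.
\begin{enumerate}
\item If $\Gamma_R(f_R)$ is bounded, then $f_R\rightharpoonup M_T$.
\item $\liminf\Gamma_R(f_R)\ge(d-1)J(\mu)/T$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:ent}, $T\ge1$. We may pass to a subsequence along which $\Gamma_R(f_R)$ is bounded and $f_R\rightharpoonup F$. Define
\[
\cI_R(f,\Omega)=\frac2\eps\int\nabla\cdot u_\Omega[f]\,f-\frac{\|V_\Omega\|_f^2}{\eps C_\gamma}\,.
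\]
Let $\Omega$ be an exchange generator or a generator independent of $R$. We claim that
\begin{equation}\label{test}
\Gamma_R(f_R)\ge\cI_R(f_R',\Omega)\quad\text{for some sequence $f_R'$ with tail $\mu$ and }f_R'\rightharpoonup F\,.
\end{equation}
For $D_R$, take $f_R'=f_R$ and use \eqref{ibp} and Young's inequality. For $G_R$, run \eqref{flow} from $f_R$ for the time $\Delta t$. Then $d_L^2(f_R,f_{\Delta t})\le\Delta t\int_0^{\Delta t}\|V_\Omega\|_{f_\tau}^2\rd\tau$. By \eqref{logdet}, $G_R(f_R)$ is at least the average of $\cI_R(f_\tau,\Omega)$ over $[0,\Delta t]$, so we can take $f_R'=f_\tau$ for a suitable $\tau$. Since $|\Phi_\tau(v)-v|\le C\Delta t(1+|v|)$ and $mR^{2+\alpha}\ge1$, this sequence has the same tail and the same narrow limit as $f_R$.

For $\beta>2$, part 1 is contained in Lemma~\ref{lem:ent}. Steps 1 and 2 prove it for $\beta=2$, that is, for $\eps=1$.

\emph{Step 1: $F$ is a Maxwellian.} For $\Omega$ independent of $R$, \eqref{test} gives
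\[
2\iint\nabla_v\cdot(\Omega z)\,FF_*\le\sup_R\Gamma_R(f_R)\,.
\]
The left side is linear in $\Omega$, so it vanishes. Take $\Omega=h(v,v_*)B$, with $B$ a constant skew matrix and $h$ a symmetric scalar function. Then $\iint Bz\cdot\nabla_vh\,FF_*=0$. By a cutoff argument we may use $h=e^{i(k\cdot v+k'\cdot v_*)}+e^{i(k'\cdot v+k\cdot v_*)}$. For the characteristic function $\hat F\in C^2$, this yields
\[
(k-k')\wedge\big[\hat F(k')\nabla\hat F(k)-\hat F(k)\nabla\hat F(k')\big]=0\,.
\]
As $F$ is centered, the choice $k'=0$ shows that $F$ is radial. Let $T'I_d$ be its covariance. The terms of first order in $k'$ give $(\nabla\hat F(k)+T'\hat F(k)k)\wedge k'=0$ for all $k'$. Hence $\hat F(k)=e^{-T'|k|^2/2}$. Lower semicontinuity gives $H(F)<\infty$, so $T'>0$, and \eqref{nu} gives $T'\le T$.

\emph{Step 2: $T'=T$.} We must exclude energy at speeds $1\ll|v|\ll R$. Let $\Lambda,\delta>0$, and choose $0\le\theta\le\Lambda$ supported in $[0,\delta]$ and equal to $\Lambda$ near $0$. Along the sequence $f'_R$ in \eqref{test}, we have $\int\nabla p\,f_R'\to\Lambda I_d$ and $\bar p\to0$. Moreover $\liminf\tr N\ge\Lambda dT$ by \eqref{nu}. Also
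\[
\|V_{\Omega_\theta}\|^2_{f_R'}\le C\iint|z|^\alpha|p|^2|\xi_*|^2f_R'f_{R*}'\le C\Lambda^2(\delta R+L)^\alpha\,,
\]
with $C$ independent of $\Lambda$ and $\delta$. We insert \eqref{uex} in \eqref{test} and use \eqref{gauss} at the temperature $T'$. This gives
\[
\sup_R\Gamma_R(f_R)\ge2\Lambda\,d(d-1)\,q\,\Big(\frac T{T'}-1\Big)-C\Lambda^2\delta^\alpha\,.
\]
Letting $\delta\to0$ and then $\Lambda\to\infty$, we find $T'=T$.

\emph{Step 3: the lower bound.} Now $F=M_T$ for every $\beta$. Take $\theta\in C_c^\infty(0,\infty)$. Then $\eps^{-1}\tr N\to\int\theta r^2\rd\mu$, and \eqref{uex}--\eqref{test} give
\[
\liminf\Gamma_R(f_R)\ge(d-1)\,q\int\Big(\frac{2\theta}T-\theta^2r^\alpha\Big)r^2\,\rd\mu\,.
\]
Let $\theta\ge0$ increase to $r^{-\alpha}/T$. By monotone convergence, the integral tends to $J(\mu)/T^2$. Letting $q\to T$ proves part 2.
\end{proof}

\subsection{A shortcut in the Landau metric}
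When the steps are long, the JKO objective decreases by more than the exchange flow alone can achieve.

\begin{proposition}\label{prop:short}
Assume $\ell\to\infty$.
\begin{enumerate}
\item If $R\Delta t\to\infty$ and $f_R$ is as in Proposition~\ref{prop:slope}, then $\liminf G_R(f_R)\ge d\,J(\mu)/T(\mu)$.
\item Without a condition on $R\Delta t$, we have $\liminf G_R(f^0)\ge d(1-\lambda)J(\mu_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We begin with part 1. Put $T=T(\mu)$ and $\eta=\eps\Delta t$. Then $\eta\to0$ and $mR=o(\eta)$. Passing to a subsequence, we may assume that $G_R(f_R)$ is bounded, so that $f_R\rightharpoonup M_T$. We may also assume that $\hat\mu[f_R]\to\hat\mu$ vaguely on $\R^d\setminus\{0\}$. At most countably many lines through the origin are charged by $\hat\mu$. Choose a unit vector $e$ whose line is not charged, and set
\[
Y(v)=(v\cdot e)\;e\wedge v\,.
\]
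The equation $\dot v=Y(v)v$ preserves $|v|$, and $y=v\cdot e/|v|$ obeys
\begin{equation}\label{angle}
\dot y=|v|^2\,y\,(1-y^2)\,.
\end{equation}

Fix $\chi$, a function $\theta\in C_c^\infty(0,\infty)$, and a duration $S>0$. Choose a smooth $\zeta\ge0$ that equals $1$ on $\supp\theta$ and is supported in some $[r_1,r_2]\subset(0,\infty)$. Let $\Sigma=\{r_1R\le|v|\le r_2R\}$, so that $f_R(\Sigma)=O(m)$. We apply four flows \eqref{flow} in succession, starting from $f_R$. We denote their final maps by $\Phi^{(j)}$ and the resulting measures by $f^{(j)}$. All the velocity fields vanish outside $\supp\chi\cup\Sigma$. For large $R$, the sets $B_L$ and $\Sigma$ are therefore disjoint and invariant.

\emph{Stage 1: turning the tail.} For the time $S$, use
\[
\Omega^{(1)}=-\zeta(|v|/R)\,Y(v/R)\,\chi(v_*)-\zeta(|v_*|/R)\,Y(v_*/R)\,\chi(v)\,.
\]
We have $\|V_{\Omega^{(1)}}\|_{f_\tau}^2=O(mR^\alpha)$, so $d_L(f_R,f^{(1)})=o(\ell)$ by \eqref{ell2}. On $B_L$ the velocity field is $O(mR)$ in $C^2$. Thus $\Phi^{(1)}=\id+o(\eta)$ in $C^2(B_L)$, and $f^{(1)}\rightharpoonup M_T$. On $\Sigma$, in the variable $x=v/R$, the flow is
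\[
\dot x=-\zeta(|x|)\,Y(x)\Big(x\int\chi f_\tau-\frac1R\int\chi v f_\tau\Big)\,.
\]
Its divergence is bounded, and $\int\chi f_\tau\to c$ uniformly in $\tau$. Its final map converges uniformly to the time-$S$ map $Z_S$ of $\dot x=-c\,\zeta(|x|)Y(x)x$. Hence $\hat\mu[f^{(1)}]\to Z_S\#\hat\mu$ vaguely. We have $|Z_Sx|=|x|$, and \eqref{angle} shows that
\begin{equation}\label{plane}
\lim_{S\to\infty}e\cdot Z_Sx=0\qquad\text{if }|x|\in\supp\theta\text{ and }x\notin\R e\,.
\end{equation}

\emph{Stage 2: folding the bulk.} For the time $S$, use $\Omega^{(2)}=\chi\chi_*(Y+Y_*)$. This generator does not depend on $R$, and it acts only in $B_L$. Hence $d_L(f^{(1)},f^{(2)})=O(1)=o(\ell)$.

Let $F_\tau$ be the image of $M_T$ under the flow of $\dot v=c\chi(v)Y(v)v$. Then $\int\chi F_\tau=c$. Moreover, $F_\tau$ is invariant under $v\mapsto-v$ and under the reflection in $e^\perp$. The integrals of $\chi v$, $\chi Yv$ and $\chi Y$ against $F_\tau$ therefore vanish, and $u_{\Omega^{(2)}}[F_\tau]=c\chi Yv$. Thus $F_\tau$ is the solution of \eqref{flow} that starts from $M_T$.

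By Gr\"onwall's inequality for coupled trajectories, as in \cite{Dob}, the solution of \eqref{flow} depends continuously on its datum in the $1$-Wasserstein distance. Our second moments are bounded, so we conclude that $f^{(2)}\rightharpoonup F_S$. By \eqref{angle}, almost every trajectory in $\{\chi>0\}$ tends to $\pm|v|e$. Consequently,
\begin{equation}\label{needle}
P_S:=P[F_S]=c\int\chi\,v\otimes v\,F_S\ \longrightarrow\ d\,q\;e\otimes e\qquad\text{as }S\to\infty\,.
\end{equation}

\emph{Stage 3: exchanging energy.} For the time $\Delta t$, use $\Omega_\theta$. By \eqref{uex} and \eqref{sizes}, $\Phi^{(3)}=\id+O(\eta)$ in $C^2(B_L)$. On $\Sigma$ the velocity is $-P^\sharp p$, so $x$ moves by $O(\Delta t)$ and $\log\det\nabla\Phi^{(3)}=O(\Delta t)$. Uniformly during this stage, we thus have $P[f_\tau]\to P_S$ and $\hat\mu[f_\tau]\to Z_S\#\hat\mu$. Put $b_S(x)=Z_Sx\cdot P_S^\sharp Z_Sx$. The kinetic energy lost by $\Sigma$, and hence gained by $B_L$, is
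\begin{equation}\label{heat}
W=\int_0^{\Delta t}\!\!\int v\cdot P[f_\tau]^\sharp p\;f_\tau\,\rd\tau=\eta\Big[\int\theta(|x|)\,b_S\,\rd\hat\mu+o(1)\Big]\,.
\end{equation}
By \eqref{cost},
\begin{equation}\label{length}
d_L^2(f^{(2)},f^{(3)})\le\ell^2\Big[\int\theta(|x|)^2|x|^\alpha\,b_S\,\rd\hat\mu+o(1)\Big]\,.
\end{equation}

\emph{Stage 4: unfolding the bulk.} For the time $S$, use $-\Omega^{(2)}$. Again $d_L(f^{(3)},f^{(4)})=O(1)$. If this flow were started from $f^{(2)}$, it would reverse Stage 2, and its final map would be $(\Phi^{(2)})^{-1}$. The restrictions of $f^{(2)}$ and $f^{(3)}$ to $B_L$ are coupled by $\Phi^{(3)}$, with displacement $O(\eta)$. By Gr\"onwall's inequality, the coupled trajectories stay $O(\eta)$ apart. The two velocity fields therefore differ by $O(\eta)$ in $C^2$, and both are bounded in $C^3$. It follows that $\Phi^{(4)}=(\Phi^{(2)})^{-1}+O(\eta)$ in $C^2(B_L)$. The map $\Phi^{(2)}$ and its inverse are bounded in $C^3(B_L)$, so
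\[
\Phi^{(4)}\circ\Phi^{(3)}\circ\Phi^{(2)}\circ\Phi^{(1)}=\id+w\ \text{ on }B_L\,,\qquad w\in C_c^\infty(B_L;\R^d)\,,\qquad\|w\|_{C^2}=O(\eta)\,.
\]

\emph{The entropy balance.} We do not need to compute $w$. The functions $\eta^{-1}(\nabla\cdot w-v\cdot w/T)$ are bounded in $C^1$, are supported in $B_L$, and have integral zero against $M_T$. Since $f_R\rightharpoonup M_T$,
\[
\int\nabla\cdot w\,f_R=\frac1T\int v\cdot w\,f_R+o(\eta)\,.
\]
The energy gained by $B_L$ over the four stages is $\int(v\cdot w+\frac12|w|^2)f_R$. Stages 2 and 4 conserve the energy in $B_L$, and Stage 1 changes it by $o(\eta)$. Hence $\int v\cdot w\,f_R=W+o(\eta)$. On $\Sigma$ the logarithm of the total Jacobian is bounded, so it contributes $O(m)=o(\eta)$ to \eqref{logdet}. Altogether,
\begin{equation}\label{clausius}
H(f_R)-H(f^{(4)})=\int\log\det(I_d+\nabla w)\,f_R+o(\eta)=\frac WT+o(\eta)\,.
\end{equation}

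By the triangle inequality, the bound \eqref{length} also holds for $d_L^2(f_R,f^{(4)})$. Take $f'=f^{(4)}$ in the definition of $G_R$. Since $\ell^2=\eta\,\Delta t\,C_\gamma$, \eqref{heat}--\eqref{clausius} give
\begin{equation}\label{gain}
\liminf G_R(f_R)\ge\int\Big(\frac{2\theta(|x|)}T-\theta(|x|)^2|x|^\alpha\Big)\,b_S(x)\,\rd\hat\mu\,.
\end{equation}
By \eqref{plane} and \eqref{needle}, $b_S(x)\to d\,q\,|x|^2$ as $S\to\infty$, boundedly and for $\hat\mu$-a.e.\ $x$ with $|x|\in\supp\theta$. We then let $\theta$ increase to $r^{-\alpha}/T$ and let $q\to T$, as before. This proves part 1.

For part 2 we have $f^0\rightharpoonup M_1$, $T=1$ and $\hat\mu=g$. Let $e$ attain the minimum defining $\lambda$, and omit Stage 1. The contribution of $\Sigma$ to \eqref{clausius} is now $O(m\Delta t)=o(\eta)$, so the condition $R\Delta t\to\infty$ is not used. Thus \eqref{gain} holds with $Z_S=\id$, and $b_S(x)\to d\,q\,(|x|^2-(x\cdot e)^2)$. Choose $\theta=r^{-\alpha}$ on $\supp\mu_0$ and let $q\to1$.
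\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence analysis}\label{sec:conv}
We now match these constructions with lower bounds for the action, obtained from radial test functions.

A \emph{profile} is a continuous function $\psi$ on $[0,\infty)$ that is locally Lipschitz on $(0,\infty)$, is constant for large $r$, and has $r\psi'$ bounded. It is \emph{outer} if it vanishes near $0$. We associate with it
\[
\Psi(r)=\int_0^rs\,\psi(s)\,\rd s\,,\qquad\varphi_\psi(v)=R^2\,\Psi(|v|/R)\,,\qquad
K_\psi(r,s)=\mathbf 1_{r>s}\frac{(\psi(r)-\psi(s))^2}{\big(r(r-s)\big)^{\alpha/2}}\,.
\]
Then $\varphi_\psi$ may be used in \eqref{ce} and in the backward Euler step, and $\int\varphi_\psi f=\eps\int\Psi\,\rd\mu[f]$. Every $\Psi\in C_c^\infty(0,\infty)$ comes from an outer profile. The rescaled mobility and its candidate limits are
\begin{align*}
\cK_R(f,\psi)&=\frac{C_\gamma}\eps\,\|\tn\varphi_\psi\|_f^2\,,\\
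\cK^\kappa(\mu,\psi)&=\kappa\,T(\mu)\int\psi^2r^{2-\alpha}\rd\mu+\eps_0\iint_{(0,\infty)^2}K_\psi(r,s)\,r^2s^2\,\mu(\rd r)\mu(\rd s)\,.
\end{align*}
They are compared in Lemma~\ref{lem:mob}.

\subsection{Compactness}\label{sec:compact}
We put the three evolutions in a common form.
\begin{itemize}
\item For the JKO scheme, let $(f_t,V_t)$ be the concatenation of the inner curves, each rescaled to the duration $\Delta t$. Put $a_R(t)=\|V_t\|_{f_t}/\sqrt{\eps C_\gamma}$, $\Gamma_R=G_R$, and $\bar f_t=f^n$ on $[t^n,t^{n+1})$.
\item For the Landau equation, let $f_t$ be the solution. For backward Euler, let $f_0=f^0$ and $f_t=f^{n+1}$ on $(t^n,t^{n+1}]$. In both cases put $a_R(t)=\sqrt{D_R(f_t)}$, $\Gamma_R=D_R$, and $\bar f_t=f_t$.
\end{itemize}
The definitions, together with $\cH_R(f^0)\le0$, give in all three cases
\begin{equation}\label{edi}
\cH_R(f_{t^n})+\frac12\int_0^{t^n}\big(a_R^2+\Gamma_R(\bar f_t)\big)\,\rd t\le\sigma_R\,t^n\,.
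\end{equation}
For the Landau equation, we also have $\cH_R(f_t)\le0$ at all times. By the Cauchy--Schwarz inequality,
\begin{equation}\label{speed}
\Big|\int\Psi\,\rd\big(\mu[f_{t_2}]-\mu[f_{t_1}]\big)\Big|\le\int_{t_1}^{t_2}a_R\sqrt{\cK_R(f_t,\psi)}\,\rd t
\end{equation}
for every profile. For backward Euler, $t_1$ and $t_2$ are restricted to grid points.

We work on an arbitrary bounded time interval. Since $\cH_R\ge-E(\mu_0)$ by Lemma~\ref{lem:ent}, the integrals of $a_R^2$ and of $\Gamma_R(\bar f_t)$ are bounded. Apply \eqref{speed} to $\psi=\min(r,k)^\alpha$ with $k>0$, and write $y(t)=\int\Psi\,\rd\mu[f_t]$. Lemma~\ref{lem:mob} gives $\cK_R(f_t,\psi)\le Cy(t)$, with $C$ independent of $k$. Hence
\[
\sqrt{y(t)}\le\sqrt{y(0)}+C\int_0^{t+\Delta t}a_R\,.
\]
For backward Euler we use here that $y_{n+1}-y_n\le b\sqrt{y_{n+1}}$, with $b\ge0$, implies $\sqrt{y_{n+1}}-\sqrt{y_n}\le b$. Letting $k\to\infty$, we obtain $\int r^{2+\alpha}\rd\mu[f_t]\le C$.

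For an outer profile, Lemma~\ref{lem:mob} now shows that $\cK_R(f_t,\psi)$ is bounded. The left side of \eqref{speed} is therefore at most $C(|t_2-t_1|+\Delta t)^{1/2}$, for all $t_1,t_2$. By the Arzel\`a--Ascoli argument, every subsequence has a further subsequence with the following properties. First, $a_R$ converges weakly in $L^2_{\rm loc}([0,\infty))$ to some $a\ge0$. Second, there is a vaguely continuous curve $\mu_t$ starting from $\mu_0$ such that
\begin{equation}\label{tails}
f_{t_R}\text{ has tail }\mu_t\qquad\text{whenever }t_R\to t\,.
\end{equation}
No assumption on $\ell$ has been used so far.

\subsection{Identification of the limit}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=d-1$ in parts 1 and 2, and $\kappa=d$ in part 3. It suffices to prove the conclusion along a subsequence as above. Write $E_t$, $J_t$, $T_t$ for the values of $E$, $J$, $T$ at $\mu_t$.

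\emph{Step 1: the dissipation inequality.} By \eqref{edi} and \eqref{tails}, for each $t$ the sequence $\bar f_t$ has tail $\mu_t$ and satisfies $\limsup\cH_R(\bar f_t)\le0$. Lemma~\ref{lem:ent} gives $E_t\le E_0$ and $1\le T_t\le C$. Propositions~\ref{prop:slope} and~\ref{prop:short} give $\liminf\Gamma_R(\bar f_t)\ge\kappa J_t/T_t$. Let $t^{n_R}\to t$. By Lemma~\ref{lem:ent}, \eqref{edi} and Fatou's lemma,
\begin{equation}\label{edilim}
\cH(\mu_t)\le\limsup\cH_R(f_{t^{n_R}})\le-\frac12\int_0^t\Big(a^2+\frac{\kappa J}T\Big)\,.
\end{equation}
In particular, $J_t$ is locally integrable.

\emph{Step 2: the bound on the speed.} We claim that, for every outer profile,
\begin{equation}\label{speedlim}
\Big|\int\Psi\,\rd(\mu_{t_2}-\mu_{t_1})\Big|\le\int_{t_1}^{t_2}a\sqrt{\cK^\kappa(\mu_t,\psi)}\,\rd t\,.
\end{equation}
It is enough to show, along a further subsequence, that
\begin{equation}\label{ae}
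\limsup\cK_R(f_t,\psi)\le\cK^\kappa(\mu_t,\psi)\qquad\text{for a.e.\ }t\,.
\end{equation}
Indeed, $(\sqrt{\cK_R}-\sqrt{\cK^\kappa})_+$ then tends to zero in $L^2_{\rm loc}$ by dominated convergence, and we can pass to the limit in \eqref{speed}.

For $\kappa=d$, \eqref{ae} is part 2 of Lemma~\ref{lem:mob}. For $\kappa=d-1$, it follows from part 3 of that lemma once we know that $f_t\rightharpoonup M_{T_t}$ for a.e.\ $t$. Let $\rho$ metrize narrow convergence. By Proposition~\ref{prop:slope}, for all $t$ and $\Lambda$,
\[
\rho(\bar f_t,M_{T_t})\,\mathbf 1_{\{\Gamma_R(\bar f_t)\le\Lambda\}}\to0\,.
\]
On a bounded interval, the set of times with $\Gamma_R(\bar f_t)>\Lambda$ has measure at most $C/\Lambda$. So $\rho(\bar f_t,M_{T_t})\to0$ locally in measure, and a.e.\ along a subsequence. This settles part 1 of the theorem, where $f_t=\bar f_t$. In part 2, \eqref{ce} gives, for $\varphi\in C_c^\infty(\R^d)$ and $t_*>0$,
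\[
\int_0^{t_*}\Big|\int\varphi\,(f_t-\bar f_t)\Big|^2\rd t\le C\,\Delta t^2\,\eps C_\gamma\int_0^{t_*+\Delta t}a_R^2\,\rd t\le C\ell^2\to0\,.
\]
Using countably many $\varphi$ and a further subsequence, we again get $f_t\rightharpoonup M_{T_t}$ for a.e.\ $t$. This proves \eqref{speedlim}.

Next we extend \eqref{speedlim} to an arbitrary profile $\psi$. The outer profiles
\[
\psi_\delta(r)=\psi(r)\min\big(1,(r/\delta-1)_+\big)
\]
converge to $\psi$ on $(0,\infty)$ as $\delta\to0$, and $|\psi_\delta|+|r\psi_\delta'|$ is bounded uniformly in $\delta$. Thus $|\Psi_\delta|\le Cr^2$, and $K_{\psi_\delta}(r,s)\le Cr^{-\alpha}$ by \eqref{Kbound}. Since $E_t$ is bounded and $J_t$ is locally integrable, dominated convergence applies to both sides of \eqref{speedlim}.

\emph{Step 3: the case of equality.} For $\psi\equiv1$ we have $\cK^\kappa(\mu_t,1)=\kappa T_tJ_t$. So $E_t$ is locally absolutely continuous, with $|E'|\le a\sqrt{\kappa TJ}$. For every $\beta$ we have $\frac{\rd}{\rd t}\cH(\mu_t)=E'/T$ and $\cH(\mu_0)=0$. Hence \eqref{edilim} gives
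\[
0\ge\int_0^t\Big(\frac{E'}T+\frac{a^2}2+\frac{\kappa J}{2T}\Big)\ge\frac12\int_0^t\Big(a-\sqrt{\kappa J/T}\Big)^2\,.
\]
Therefore $a^2=\kappa J/T$ and $E'=-\kappa J$ a.e., and both inequalities in \eqref{edilim} are equalities.

Let $\Psi\in C_c^\infty(0,\infty)$, $\psi=\Psi'/r$, and $y(t)=\int\Psi\,\rd\mu_t$. Apply \eqref{speedlim} to the profiles $1+b\psi$ with $b$ rational. For a.e.\ $t$ and all such $b$,
\[
(-\kappa J+b\,y')^2\le\kappa^2J\Big(J+2b\int\psi\,r^{2-\alpha}\rd\mu_t\Big)+O(b^2)\,.
\]
The two sides agree at $b=0$. If $J_t>0$, comparing the linear terms gives
\[
\frac{\rd}{\rd t}\int\Psi\,\rd\mu_t=-\kappa\int r^{1-\alpha}\,\Psi'(r)\,\rd\mu_t\,.
\]
At almost every time with $J_t=0$ we have $\mu_t=0$ and $a=0$, so this identity holds there too. It is the weak form of the transport equation for \eqref{drag}, and it extends as usual to time-dependent test functions. The function $\Psi(X_{\kappa(t_1-t)}(r))$ is smooth, has compact support in $[0,t_1]\times(0,\infty)$, and is constant along \eqref{drag}. Testing with it gives $\mu_{t_1}=\mu^*_{\kappa t_1}$.

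Finally, the equality in \eqref{edilim} and part 3 of Lemma~\ref{lem:ent} give $f_{t^{n_R}}\to M_{T_t}$ in $L^1$.
\end{proof}

\subsection{The first step}
\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $\psi_0=\Psi_0'/r$ and $J_0=J(\mu_0)$. The outer profile $\psi_0$ equals $1$ on $\supp\mu_0$, so $\cK^\kappa(\mu_0,\psi_0)=\kappa J_0$. By Section~\ref{sec:compact}, every sequence $f_{t_R}$ with $0\le t_R\le\Delta t$ has tail $\mu_0$. Lemma~\ref{lem:mob} therefore gives
\begin{equation}\label{firstmob}
\sup_{0\le t\le\Delta t}\cK_R(f_t,\psi_0)\le(\kappa+o(1))J_0
\end{equation}
with $\kappa=d$. Along any subsequence for which the inner curve consists of radial measures, \eqref{firstmob} holds with $\kappa=d-1$. In either case, \eqref{speed} yields
\[
\int_0^{\Delta t}a_R^2\,\rd t\ge\frac{\Delta t\,J_0\,\kappa_R^2}{\kappa+o(1)}\,.
\]

Since $\ell\to\infty$, we have $\Delta t\ge R^{-\alpha/2}$ for large $R$. As $\alpha<4$, this gives $\delta_R:=R^{-2}\log^2R=o(\Delta t)$. Also $\int\Psi_0\,\rd\mu[f^0]\ge E(\mu_0)$. By \eqref{gibbs},
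\[
\cH_R(f^1)\ge-(1-\delta_R)\,\Delta t\,J_0\,\kappa_R-o(\Delta t)\,.
\]
Insert both bounds in \eqref{edi} with $n=1$, and divide by $\Delta t\,J_0/2$. We get
\[
-2(1-\delta_R)\kappa_R+\frac{\kappa_R^2}{\kappa+o(1)}+\frac{G_R(f^0)}{J_0}\le o(1)\,.
\]
Hence $\kappa_R$ is bounded, and
\begin{equation}\label{quad}
(\kappa_R-\kappa)^2\le\kappa\Big(\kappa-\frac{G_R(f^0)}{J_0}\Big)+o(1)\,.
\end{equation}
With $\kappa=d$, part 2 of Proposition~\ref{prop:short} gives $\limsup|\kappa_R-d|\le d\sqrt\lambda$. The support condition in the theorem implies $\lambda<d^{-2}$, which proves part 1.

If $R\Delta t\to\infty$, then $\liminf G_R(f^0)\ge dJ_0$ by part 1 of Proposition~\ref{prop:short}. So $\kappa_R\to d$. Moreover, \eqref{quad} cannot hold with $\kappa=d-1$ along any subsequence, because its right side would be negative. This excludes radial inner curves for large $R$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
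\section{Conclusion and discussion}\label{sec:concl}
We have shown that the JKO scheme for the Landau equation, although unconditionally stable, is subject to a time step restriction for accuracy. Under (A.1)--(A.3), it computes the slowing down of a fast tail correctly when $\eps C_\gamma\Delta t^2\to0$. This still permits steps much longer than the collision time $1/C_\gamma$. When $\eps C_\gamma\Delta t^2\to\infty$ and $R\Delta t\to\infty$, it overestimates the drag by the factor $d/(d-1)$. The usual diagnostics would not reveal this error. The iterates are conservative, exact minimizers decrease the entropy, the bulk is asymptotically Maxwellian, and halving $\Delta t$ leaves the limit unchanged. The proof suggests monitoring the step length $d_L(f^n,f^{n+1})$, which the method of \cite{HW} already approximates as part of its loss.

Three questions are not settled here. First, we do not treat the critical case in which $\ell$ has a finite positive limit. Second, when $\beta<\alpha$ there is a range with $\ell\to\infty$ and $R\Delta t$ bounded, where we control only the first step. For Coulomb collisions with $\beta=2$, this range is $C_\gamma^{-1/2}\ll\Delta t\lesssim C_\gamma^{-1/3}$. Third, our theorems concern the semi-discrete scheme, solved close to its global infimum. A small neural network with a few inner steps, trained by a local method, may not find the shortcut, and we make no claim about that algorithm. The theorems do show that, in the regime of part 3 of Theorem~\ref{thm:main}, solving the variational problem accurately leads to the wrong limit.

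%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Lemmas for Theorems \ref{thm:main} and \ref{thm:first}}\label{app}
Let $H(f|f')=\int f\log(f/f')$. We use four standard facts.
\begin{itemize}
\item $H$ is narrowly lower semicontinuous on sets with bounded second moments.
\item $M_T$ is the unique minimizer of $H$ under the constraint $\int|v|^2f\le dT$.
\item Pinsker's inequality: $H(f|f')\ge\frac12\|f-f'\|_{L^1}^2$.
\item The Gibbs inequality: $H(f|f')\ge\int\varphi f-\log\int e^\varphi f'$.
\end{itemize}

\begin{lemma}\label{lem:ent}
\begin{enumerate}
\item For $f\in\cP_R$ we have $\cH_R(f)\ge-E(\mu_0)$. If $\Psi$ is continuous, vanishes near $0$, and satisfies $0\le\Psi\le r^2/2$, then, uniformly in $f\in\cP_R$,
\begin{equation}\label{gibbs}
\cH_R(f)\ge(1-\delta_R)\int\Psi\,\rd\mu[f]-E(\mu_0)-O(R^{-2})\,,\qquad\delta_R=R^{-2}\log^2R\,.
\end{equation}
\item Let $f_R$ have tail $\mu$, with $\limsup\cH_R(f_R)\le0$. Then $\liminf\cH_R(f_R)\ge\cH(\mu)$. In particular, $E(\mu)\le E(\mu_0)$ and $T(\mu)\ge1$.
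\item If, in addition, $\beta>2$ or $\limsup\cH_R(f_R)\le\cH(\mu)$, then $f_R\to M_{T(\mu)}$ in $L^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f\in\cP_R$ we have $\frac12(\int|v|^2f-d)=\eps E(\mu_0)-md/2$. Therefore
\begin{equation}\label{rel}
\cH_R(f)\ge\eps^{-1}H(f|M_1)-E(\mu_0)\,.
\end{equation}
Suppose $\Psi=0$ on $[0,r_0]$, and apply the Gibbs inequality with $\varphi=(1-\delta_R)R^2\Psi(|v|/R)$. We have
\[
\int e^\varphi M_1\le1+\int_{|v|\ge r_0R}e^{-\delta_R|v|^2/2}\,\rd v\,.
\]
The last integral decays faster than every power of $R$. This proves part 1.

Let $\beta>2$. Part 2 follows from \eqref{gibbs} by taking the supremum over compactly supported $\Psi$. Part 3 follows from \eqref{rel} and Pinsker's inequality, since $\eps\to0$.

Let $\beta=2$, and put $T=T(\mu)$. Suppose that $f_R\rightharpoonup F$ along a subsequence. By \eqref{nu}, $\int|v|^2F\le dT$. Since $H(F)\le\liminf H(f_R)<\infty$, we have $T>0$ and
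\[
\liminf H(f_R)\ge H(F)\ge H(M_T)=H(M_1)-\frac d2\log T\,.
\]
This proves part 2. Under the hypothesis of part 3, these inequalities are equalities. Hence $f_R\rightharpoonup M_T$ and $H(f_R)\to H(M_T)$. With $h_R=(f_R+M_T)/2$, Pinsker's inequality gives
\[
\tfrac14\|f_R-M_T\|_{L^1}^2\le H(f_R|h_R)+H(M_T|h_R)=H(f_R)+H(M_T)-2H(h_R)\,.
\]
The right side tends to zero, because $\liminf H(h_R)\ge H(M_T)$.
\end{proof}

\begin{lemma}\label{lem:mob}
\begin{enumerate}
\item Let $f\in\cP_R$. For $\psi=\min(r,k)^\alpha$ we have $\cK_R(f,\psi)\le C\int\Psi\,\rd\mu[f]$, with $C$ independent of $k$. For an outer profile $\psi$ we have $\cK_R(f,\psi)\le C_\psi\int r^{2+\alpha}\rd\mu[f]$.
\item If $f_R$ has tail $\mu$ and $\psi$ is outer, then $\limsup\cK_R(f_R,\psi)\le\cK^d(\mu,\psi)$.
\item If, in addition, $f_R\rightharpoonup M_{T(\mu)}$ or every $f_R$ is radial, then $\limsup\cK_R(f_R,\psi)\le\cK^{d-1}(\mu,\psi)$.
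\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=|v|/R$ and $s=|v_*|/R$, and let $\vartheta$ be the angle between $v$ and $v_*$. We have $\nabla\varphi_\psi=\psi(r)v$. The vector $\Pi(z)v=\Pi(z)v_*$ has length $|v||v_*|\sin\vartheta/|z|$. By symmetry,
\begin{equation}\label{exact}
\cK_R(f,\psi)=\frac1\eps\iint_{r>s}\Big(\frac R{|z|}\Big)^\alpha\sin^2\vartheta\;(\psi(r)-\psi(s))^2\,|v|^2|v_*|^2ff_*\,.
\end{equation}
Now $|z|\ge R(r-s)$ and $|z|\ge Rr\sin\vartheta$. Since $\alpha<4$, it follows that $(R/|z|)^\alpha\sin^2\vartheta\le(r(r-s))^{-\alpha/2}$. Hence
\begin{equation}\label{upper}
\cK_R(f,\psi)\le\iint K_\psi(r,s)\;r^2\mu[f](\rd r)\;\nu[f](\rd s)\,,
\end{equation}
and the total mass of $\nu[f]$ is bounded.

Let $\psi=\min(r,k)^\alpha$. The quotient $\psi/r^\alpha$ is nonincreasing and at most $1$. For $r>s$ this gives
\[
0\le\psi(r)-\psi(s)\le\psi(r)\big(1-(s/r)^\alpha\big)\le4\psi(r)\,\frac{r-s}r\,,
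\]
and so $K_\psi(r,s)\le16\psi(r)$. It also gives $r^2\psi\le(2+\alpha)\Psi$. The first bound in part 1 follows from \eqref{upper}.

For a general profile and $r>s$, we have $|\psi(r)-\psi(s)|\le C\min(1,\log(r/s))\le C(r-s)/r$. Thus
\begin{equation}\label{Kbound}
K_\psi(r,s)\le C\Big(\frac{r-s}r\Big)^{2-\alpha/2}r^{-\alpha}\qquad\text{for }r>s\,,
\end{equation}
where $C$ depends only on $\sup(|\psi|+|r\psi'|)$. Suppose now that $\psi=0$ on $[0,r_0]$. Then $K_\psi$ vanishes for $r\le r_0$, and by \eqref{Kbound} it is bounded and continuous on $[0,\infty)^2$. This gives the second bound in part 1. By \eqref{nu} and the moment bound, it also shows that the right side of \eqref{upper} converges along $f_R$. Since $K_\psi(r,0)=\psi(r)^2r^{-\alpha}$, the limit is $\cK^d(\mu,\psi)$. This proves part 2.

For part 3, let $0<\delta<r_0/2$. For $r\ge r_0$ and $s<\delta$, we have $K_\psi(r,s)\ge\psi(r)^2r^{-\alpha}$ and $|z|\ge R(r-\delta)$. On this set the kernels in \eqref{exact} and \eqref{upper} therefore satisfy
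\[
\Big(\frac R{|z|}\Big)^\alpha\sin^2\vartheta\;\psi(r)^2\le K_\psi(r,s)-\psi(r)^2r^{-\alpha}(\cos^2\vartheta-C\delta)\,.
\]
Under either hypothesis of part 3,
\[
\liminf_{R\to\infty}\ \min_{|\omega|=1}\int_{|v_*|<\delta R}(\omega\cdot v_*)^2f_R(\rd v_*)\ge T(\mu)\,.
\]
In the first case this follows from $f_R\rightharpoonup M_{T(\mu)}$. In the second case the integral equals $\nu[f_R]([0,\delta))/d$, and we use \eqref{nu}. Hence
\[
\limsup\cK_R(f_R,\psi)\le\cK^d(\mu,\psi)-\big(T(\mu)-C\delta\big)\int\psi^2r^{2-\alpha}\rd\mu\,,
\]
with $C$ independent of $\delta$. Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
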